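\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\amb}{\operatorname{amb}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{Verification of Periodically Strong Detectability in Petri Nets Is Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observed system is periodically strongly detectable if, along every trajectory, the observation reveals the current state at uniformly bounded intervals. We show that verifying this property for labeled Petri nets is Ackermann-complete. The lower bound holds already for bounded, deadlock-free nets without unobservable transitions, so no method for bounded nets runs in primitive recursive time. The upper bound holds for all labeled Petri nets, which may be unbounded and may have deadlocks and unobservable cycles. It is obtained from verifier nets that synchronize several copies of the system. For every fixed $k\ge1$, both bounds remain true when the observation only has to narrow the current marking down to $k$ candidates. For $k\geq 2$, letting the period depend on the trajectory makes the problem undecidable for unbounded nets.
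\end{abstract}

\section{Introduction}\label{sec:intro}

Detectability asks whether an observer who sees only part of the behavior of a discrete event system can recover its state. Shu, Lin and Ying \cite{SLY} introduced four versions of this property. Strong detectability requires the state to be known at all times after a bounded transient. Periodically strong detectability, the subject of this paper, allows the observer to lose track of the state, provided that it is always recovered within a bounded number of observations. The two weak versions make the same demands of a single trajectory. Hadjicostis and Seatzu \cite{HS} relaxed detectability by allowing a prescribed number of candidate states.

For finite automata the two strong properties are equally easy. Both can be checked in polynomial time on the detector of Shu and Lin \cite{SL}, and both are NL-complete \cite{Mas}. Zhang \cite{Zha} showed that the periodic property remains in NL in the presence of deadlocks and unobservable cycles.

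For Petri nets, marking observability was studied by Giua and Seatzu \cite{GS}. Masopust and Yin \cite{MY} proved that strong detectability is decidable and EXPSPACE-hard for deadlock-free labeled Petri nets without infinite unobservable sequences, and that weak detectability is undecidable. Zhang and Giua \cite{ZG} obtained decidability and the same lower bound for eventual strong detectability under a promptness assumption. The periodic property has been treated for bounded, deadlock-free nets with an acyclic unobservable subnet. Tong, Lan and Guo \cite{TLG} use the observer of the basis reachability graph. Lan, Tong, Seatzu and Guo \cite{LTSG} avoid the observer by examining cycles in the basis reachability graph of a verifier net, a tool that originates in diagnosability \cite{CGLS}. The same authors later used a detector \cite{LTGS}. These three methods explore a finite graph of markings. They do not apply to unbounded nets, and they leave the complexity of the problem undetermined even for bounded ones.

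In this paper we determine that complexity. We treat the more general requirement that the number of candidate markings periodically drops to at most $k$. The case $k=1$ is the property of \cite{LTSG}. The results are the following.
\begin{enumerate}
\item For every fixed $k\ge1$ the problem is Ackermann-hard, even for bounded, deadlock-free nets without unobservable transitions (Theorem~\ref{thm:lower}). These nets satisfy all the assumptions of \cite{LTSG}.
\item The problem is decidable in Ackermannian time for all labeled Petri nets, with none of those assumptions, and a period can be computed when one exists (Theorems~\ref{thm:correct} and~\ref{thm:upper}). For fixed $k$ and nets with $m$ places, the upper and lower bounds both lie at a level of the fast-growing hierarchy that is linear in $m$.
\item For every fixed $k\ge2$, the problem for unbounded nets becomes undecidable if each trajectory may have its own period (Theorem~\ref{thm:undec}).
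\end{enumerate}

The closest works are \cite{LTSG} and \cite{MY}, from which we take the synchronization of copies of the net. The difficulty specific to the periodic property is that ambiguity can be sustained by infinitely many short-lived explanations of the observation, which no fixed number of copies can follow. For automata, the detector \cite{SL} deals with this by replacing one state of a pair at a time. In a Petri net such a replacement discards a whole marking, and this is the source of our lower bound. The bound does not follow from the fact that bounded nets can have Ackermannian state spaces \cite{MM}, since coverability is in EXPSPACE for the same nets \cite{Rac}.

The upper bound uses the results of Leroux and Schmitz \cite{LS} on short runs and downward closures, and Rackoff's separation of small from large counters \cite{Rac}. The lower bound uses the hardness of reachability \cite{CO,Ler} and weak computation in the style of Mayr and Meyer \cite{MM}. The idea that errors are paid for from a finite budget, used in 1) and 3), comes from reset nets and lossy counter machines \cite{DFS,May,Sch}.

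Section~\ref{sec:pre} fixes the notation and states the known results that we use. Section~\ref{sec:ver} develops verifier nets of higher order. Section~\ref{sec:main} contains the algorithm, the complexity bounds and the undecidability result. Section~\ref{sec:con} concludes.

\section{Preliminaries and Background}\label{sec:pre}

Throughout, $\|\cdot\|$ is the maximum norm, $\preceq$ is the prefix relation, and $w_i$ is the prefix of length $i$ of a word $w$. Suprema are taken in $\N\cup\{\infty\}$, with $\sup\emptyset=0$.

\subsection{Petri Nets}

A \emph{Petri net} $N=(P,T,Pre,Post)$ has a set $P$ of $m\ge1$ places, a finite set $T$ of transitions, and arc weights $Pre,Post:P\times T\to\N$. We let $W\geq1$ bound all arc weights. A transition $t$ is \emph{enabled} at a marking $M\in\N^P$ if $M\ge Pre(\cdot,t)$, and firing it adds $\Delta(t)=Post(\cdot,t)-Pre(\cdot,t)$ to $M$. The \emph{effect} $\Delta(\sigma)$ of $\sigma\in T^*$ is the sum of the effects of its transitions.

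A \emph{labeled Petri net (LPN) system} is a tuple $G=(N,M_0,E,\ell)$ with an initial marking $M_0$, an alphabet $E$ and a labeling $\ell:T\to E\cup\{\eps\}$, extended to sequences. Transitions labeled $\eps$ are \emph{unobservable} and form the set $T_u$. The system is \emph{bounded} if it has finitely many reachable markings, and \emph{deadlock-free} if each reachable marking enables a transition. Its \emph{size} $n$ is the length of its description with numbers in unary. Binary encoding would not change any complexity class below.

For a marking or a set of markings $X$ and a word $v$, let $\cC(X,v)$ be the set of markings reached from $X$ by firing a sequence labeled $v$. The \emph{estimate} after observing $w$ is $\cC(w)=\cC(M_0,w)$. A \emph{trajectory} is an infinite firing sequence from $M_0$. It is \emph{divergent} if its label is a finite word.

\subsection{Detectability}

\begin{definition}\label{def:psd}
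Let $k\ge1$. An LPN system is \emph{periodically strongly $k$-detectable} if there is an integer $K\ge1$, called a \emph{period}, such that for every trajectory $\sigma$ and every finite $\sigma'\preceq\sigma$ there is $\sigma''\in T^*$ with
\[
\sigma'\sigma''\preceq\sigma,\quad |\ell(\sigma'')|<K,\quad |\cC(\ell(\sigma'\sigma''))|\le k .
\]
\end{definition}

For $k=1$ this is periodically strong detectability. (The formula in \cite{LTSG} has an implication before the last condition, but the conjunction is what its explanation and proofs use.)

Fix $k$, and call a word $w$ \emph{ambiguous} if $|\cC(w)|>k$. Let $\cO$ be the set of labels of finite prefixes of trajectories. This set is prefix-closed. A \emph{stretch} of $w\in\cO$ is an interval $I\subseteq\{1,\dots,|w|\}$ such that $w_i$ is ambiguous for all $i\in I$. Let $\amb(G)$ be the supremum of $|I|$ over all stretches of all words in $\cO$.

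\begin{lemma}\label{lem:amb}
$G$ is periodically strongly $k$-detectable if and only if $\amb(G)<\infty$ and no divergent trajectory has an ambiguous label. In that case $\amb(G)+2$ is a period, and every period exceeds $\amb(G)$.
\end{lemma}
\begin{IEEEproof}
(If) Let $\sigma'$ be a finite prefix of a trajectory $\sigma$. If at least $\amb(G)+1$ observable transitions follow $\sigma'$, one of the next $\amb(G)+1$ observations is not ambiguous. Otherwise $\sigma$ is divergent, and its full label, which is not ambiguous, is reached within $\amb(G)$ observations.

(Only if) Let $K$ be a period. A stretch $\{i,\dots,i+K-1\}$ of $w\in\cO$ contradicts Definition~\ref{def:psd} for a trajectory whose label begins with $w$ and a prefix $\sigma'$ labeled $w_i$. Hence $\amb(G)<K$. For a divergent trajectory, apply the definition to a prefix that contains all its observable transitions.
\end{IEEEproof}

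\subsection{Vector Addition Systems}\label{sec:vass}

A \emph{vector addition system with states} (VASS) $\cA$ of dimension $d\ge1$ has a finite set $Q$ of states, two distinguished states $q_{in},q_{out}$, and finitely many transitions in $Q\times\mathbb{Z}^d\times Q$, each labeled by a letter or by $\eps$. A \emph{run} follows transitions and adds their vectors to $d$ counters, which must remain nonnegative. It is \emph{accepting} if it leads from $(q_{in},0)$ to $(q_{out},0)$. The labels of accepting runs form the language $L(\cA)$, and ${\downarrow}L(\cA)$ is the set of their scattered subwords. The \emph{size} of $\cA$ is the sum of $d$, the numbers of states and transitions, and the absolute values of all vector entries.

Let $F_0(x)=x+1$, and let $F_{a+1}(x)$ be the result of applying $F_a$ to $x$ exactly $x+1$ times. These functions are monotone in $a$ and $x$, and
\begin{equation}\label{eq:comp}
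F_a(F_a(x))\le F_{a+1}(x)\qquad(x\ge1).
\end{equation}
The class \textsc{Ackermann} consists of the problems decidable in time $F_{p(n)}(p(n))$ for a primitive recursive $p$. For $a\ge3$, $\mathbf{F}_a$ denotes the corresponding class at level $a$ \cite{Schmitz}. All these classes are closed under complement.

\begin{proposition}[{\cite[Secs.~5 and 6]{LS}}]\label{prop:LS}
There is an integer constant $c\ge2$ such that, for every VASS $\cA$ of dimension $d$ and size $s$,
\begin{enumerate}
\item if $\cA$ has an accepting run, it has one of length at most $F_{cd}(s)$;
\item a nondeterministic finite automaton for ${\downarrow}L(\cA)$ can be computed in time $F_{cd}(s)$.
\end{enumerate}
\end{proposition}

The bounds in \cite{LS} are sharper, at level $d+O(1)$. Computability of the downward closure is due to \cite{HMW}.

\begin{proposition}[\cite{CO,Ler}]\label{prop:hard}
Deciding whether a VASS has an accepting run is \textsc{Ackermann}-hard. For $a\ge3$ it is $\mathbf{F}_a$-hard in dimension $6a$.
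\end{proposition}

If $L(\cA)\subseteq\mathtt{0}^*\mathtt{1}^*$, put
\[
\diag(\cA)=\sup\{a\mid \mathtt{0}^a\mathtt{1}^a\in{\downarrow}L(\cA)\}.
\]
This value can be read off the automaton of Proposition~\ref{prop:LS}. Indeed, if that automaton has $e$ states and accepts $\mathtt{0}^e\mathtt{1}^e$, then both blocks can be pumped and $\diag(\cA)=\infty$. Otherwise $\diag(\cA)<e$.

We build VASSs from three standard ingredients.

\emph{Simulation.} A VASS can simulate several nets and VASSs, synchronized on their labels. It loads the initial markings, fires a net transition by first subtracting $Pre$ and then adding $Post$, and empties the counters of the simulated places freely in a final phase.

\emph{Registers.} An integer $z$ that starts at a constant and changes by constants is stored as $z^+-z^-$, using two counters that are only incremented during the simulation. In the final phase they are decremented together, so acceptance forces $z=0$. If $z^+$ may also be decremented alone, acceptance forces only $z\ge0$. By adding a constant and guessing a sign we can test $z\ne0$, or equality with a constant. Given several registers tested for $z\ge0$, we may add a final loop that emits $\mathtt1$ and decrements all their counters $z^+$. Then $\mathtt1^a$ can be emitted exactly when all these registers are at least $a$.

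\emph{Infinite continuations.} By Dickson's lemma, a marking enables an infinite sequence if and only if it enables some $\alpha\beta$ with $\beta$ nonempty and $\Delta(\beta)\ge0$. Recording $\Delta(\beta)$ in $m$ registers gives a VASS of dimension $3m$ with language $\cO$. Restricting $\alpha\beta$ to $T_u^*$ gives one whose language consists of the labels of divergent trajectories.

\section{Analysis by Verifier Nets}\label{sec:ver}

In this section $G$ is an arbitrary LPN system. We first remove its unobservable transitions. We then introduce verifier nets of higher order, and show how to bound the time for which they can satisfy a local condition.

\subsection{Removal of Unobservable Transitions}

Let $\cC^R(M,v)$ be the set of markings reached from $M$ by sequences of length at most $R$ labeled $v$.

\begin{lemma}\label{lem:short}
Given $L\in\N$, one can compute $R$ such that, for every marking $M$ and every word $v$ with $|v|\le L$,
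\[
\cC^R(M,v)=\cC(M,v)\quad\text{or}\quad|\cC^R(M,v)|>k .
\]
\end{lemma}
\begin{IEEEproof}
Let $r=\min(|\cC(M,v)|,k+1)$. We must reach $r$ distinct markings by short sequences, and may assume $r\ge1$. For $J\subseteq P$, a \emph{$J$-witness} is an $r$-tuple of sequences labeled $v$, with pairwise distinct effects on $P$, each of which is enabled at $M$ when the places outside $J$ are ignored. A $J$-witness exists for every $J$.

Suppose that $M(p)\le B$ for all $p\in J$. Take a $J$-witness and, for each pair of its sequences, fix a place on which their effects differ. Consider the VASS that simulates $r$ sequences labeled $v$, one after another, on $r$ copies of the places in $J$. It uses one register per pair to check that the effects differ on the fixed place. This VASS has an accepting run, and each accepting run yields a $J$-witness. Its dimension is at most $d_0=(k+1)(m+k)$, and its size is at most $\pi(n+k+L+B)$ for a fixed increasing polynomial $\pi$. By Proposition~\ref{prop:LS}, some $J$-witness consists of sequences of length at most
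\[
g(B)=F_{cd_0}(\pi(n+k+L+B)).
\]

Put $B_0=0$, $B_{i+1}=B_i+Wg(B_i)$ and $R=g(B_m)$. For some $i\le m$, the interval $(B_i,B_{i+1}]$ contains none of the $m$ entries of $M$. Let $J=\{p\mid M(p)\le B_i\}$, and take a $J$-witness with lengths at most $g(B_i)\le R$. Every place outside $J$ holds more than $Wg(B_i)$ tokens, so these sequences are enabled at $M$.
\end{IEEEproof}

In particular, $\cC^R(M,v)$ is nonempty whenever $\cC(M,v)$ is. Note that $R$ does not depend on $M$.

\begin{definition}
The \emph{silent drift} $b$ of $G$ is the supremum of the numbers $a$ for which $M_0$ enables a sequence $\alpha\mu\beta$ with
\[
\mu\in T_u^*,\quad \|\Delta(\mu)\|\ge a,\quad|\ell(\beta)|\ge a,\quad\ell(\alpha\beta)\in\cO .
\]
\end{definition}

The silent drift is computable. Let $\cA$ simulate $G$ in synchrony with the VASS for $\cO$ and guess the factorization, a place $p$ and a sign. It records $\pm\Delta(\mu)(p)$ in a register, emits $\mathtt0$ for each observable transition of $\beta$, and finally emits $\mathtt1$'s from the register. Then $b=\diag(\cA)$.

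\begin{lemma}\label{lem:drift}
If $b=\infty$, then $\amb(G)=\infty$.
\end{lemma}
\begin{IEEEproof}
Fix $K$, and let $R$ be given by Lemma~\ref{lem:short} for $L=K$. Take $\alpha\mu\beta$ as above with $a\ge K+k(2R+1)W$. Along $\mu$ some place $p$ moves by at least $a$ in one direction, in steps of at most $W$. For $0\le i\le k$, let $M^i$ be the first marking along $\mu$ at which $p$ has moved by at least $i(2R+1)W$ in that direction. These markings belong to $\cC(\ell(\alpha))$, and any two of them differ on $p$ by more than $2RW$.

Let $v\preceq\ell(\beta)$ with $1\le|v|\le K$. Each $M^i$ can generate $v$, by completing $\mu$ and continuing with $\beta$. Hence it can generate $v$ by a sequence of length at most $R$, which changes $p$ by at most $RW$. The $k+1$ markings so obtained are distinct, so $\ell(\alpha)v$ is ambiguous. Thus $\ell(\alpha\beta)\in\cO$ has a stretch of length $K$.
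\end{IEEEproof}

For the rest of this section assume $b<\infty$, and let $R$ be given by Lemma~\ref{lem:short} for $L=b+1$. Define an LPN system $\hat G$ with the places, initial marking and alphabet of $G$. It has one transition for each $\tau\in T^*$ that contains exactly one observable transition and has length at most $\max(R,(2b+1)^m)$. This transition has label $\ell(\tau)$ and effect $\Delta(\tau)$, and its $Pre$ vector is the least marking that enables $\tau$. Thus $\hat G$ has no unobservable transitions. We write $\hC$ for its estimates and $\hat W\ge1$ for a bound on its arc weights. Clearly $\hC(X,v)\subseteq\cC(X,v)$.

\begin{proposition}\label{prop:elim}
For every nonempty $w\in\cO$, either $\hC(w)=\cC(w)$ or $|\hC(w)|>k$. Consequently $\hC(w)\neq\emptyset$, and $w$ is ambiguous if and only if $|\hC(w)|>k$.
\end{proposition}
\begin{IEEEproof}
Write $w=uv$ with $|v|=\min(|w|,b+1)$. Cut a firing sequence of $G$ labeled $w$ just after its $|u|$-th observable transition, or at the start if $u=\eps$. Let $M$ be the marking at the cut.

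We claim that $M\in\hC(u)$. This is clear for $u=\eps$. Otherwise every unobservable factor before the cut is followed by at least $b+1$ observable transitions, so its effect has norm at most $b$. A maximal such factor therefore visits at most $(2b+1)^m$ distinct markings. After the parts between repeated markings are deleted, its length is less than $(2b+1)^m$. Together with the next observable transition it forms a transition of $\hat G$, which proves the claim.

It follows that $\cC(w)=\bigcup_{M\in\hC(u)}\cC(M,v)$. Since $v\ne\eps$, a sequence of length at most $R$ labeled $v$ splits into transitions of $\hat G$. Hence $\cC^R(M,v)\subseteq\hC(w)$ for every $M\in\hC(u)$. By Lemma~\ref{lem:short}, either one of these sets has more than $k$ elements, or their union is $\cC(w)$.
\end{IEEEproof}

\subsection{Verifier Nets of Higher Order}

\begin{definition}
The \emph{verifier net of order $j$}, denoted $V_j$, is built from $j$ place-disjoint copies of $\hat G$. Its markings are tuples $\bM=(M^1,\dots,M^j)$, and its initial marking is $\bM_0=(M_0,\dots,M_0)$. Its transitions labeled $e$ are the $j$-tuples of transitions of $\hat G$ labeled $e$, fired componentwise.
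\end{definition}

Thus $V_2$ is the verifier net of $\hat G$ in the sense of \cite{LTSG}. Consider a firing sequence
\[
\bM_0\xrightarrow{e_1}\bM_1\xrightarrow{e_2}\cdots\xrightarrow{e_r}\bM_r,\qquad w=e_1\cdots e_r\in\cO,
\]
of $V_j$. A \emph{window} is such a sequence together with an interval of \emph{positions} $I\subseteq\{1,\dots,r\}$, and its \emph{length} is $|I|$. Since $\cO$ is prefix-closed, the sequence may always be cut at the last position. The window is \emph{separated} if the components of $\bM_i$ are pairwise distinct for every $i\in I$. It is \emph{ambiguous} if $I$ is a stretch of $w$.

Let $h_j$ be the supremum of the lengths of the separated ambiguous windows of $V_j$. Proposition~\ref{prop:elim} and the deletion of components give
\begin{equation}\label{eq:chain}
\amb(G)=h_1\ge h_2\ge\dots\ge h_{k+1}.
\end{equation}
We write $X_i$ for the set of components of $\bM_i$.

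\begin{lemma}\label{lem:local}
Suppose that $h_{j+1}\le L<\infty$. If $i-L,\dots,i$ are positions of a separated ambiguous window of $V_j$, then
\[
\hC(w_i)=\hC(X_{i-L},\,e_{i-L+1}\cdots e_i).
\]
\end{lemma}
\begin{IEEEproof}
The inclusion $\supseteq$ holds because $X_{i-L}\subseteq\hC(w_{i-L})$. Conversely, let $M\in\hC(w_i)$, and let $M'_0,\dots,M'_i=M$ be the markings along a firing sequence of $\hat G$ from $M_0$ labeled $w_i$. Cut the given sequence of $V_j$ at position $i$ and adjoin this sequence as a new component. If $M'_l\notin X_l$ for all $l\in\{i-L,\dots,i\}$, we obtain a separated ambiguous window of $V_{j+1}$ of length $L+1$, which is impossible. So for some such $l$, the marking $M'_l$ is a component of $\bM_l$. Follow that component from position $i-L$ to position $l$, and then follow $M'_l,\dots,M'_i$.
\end{IEEEproof}

In words, if no further explanation can stay apart from $j$ given ones for long, then the whole estimate is generated by the recent past of those $j$ explanations.

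\begin{example}\label{ex:small}
Let $k=1$. Take two places $p,q$, with one token initially in $p$. There are two self-loop transitions on $p$, labeled $a$ and $c$, a transition from $p$ to $q$ labeled $a$, and a self-loop transition on $q$ labeled $b$. Here $\hat G=G$. The markings $(p,q)$ and $(q,p)$ of $V_2$ enable nothing, so $h_2=1$. Yet $\cC(a^i)=\{p,q\}$ for all $i\ge1$, so $h_1=\infty$. The second explanation is replaced at every step.

This net also shows that the cycle criterion of \cite[Sec.~IV-B]{LTSG}, as printed, is not sufficient. It asks that every cycle contain a marked state. The only simple cycles here are self-loops at $(p,p)$ and $(q,q)$, and these states are marked on account of the $c$-loop and the $b$-loop. We do not use that criterion. \hfill$\diamond$
\end{example}

\subsection{Local Tests}

Let $\Phi$ be the following set of linear forms on the markings of $V_j$:
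\[
\pm M^a(p),\qquad M^a(p)-M^{a'}(p)\qquad(p\in P,\ a\ne a').
\]
It is closed under negation and has $j(j+1)m$ elements. One firing changes each form by at most $D=2\hat W$. For an integer $\rho\ge1$, the \emph{$\rho$-profile} of $\bM$ lists the values $f(\bM)$, $f\in\Phi$, clipped to $[-\rho,\rho]$. The \emph{trace} of a window lists, for each position $i$, the pair formed by $e_i$ and the profile of $\bM_i$.

\begin{definition}
A \emph{local test} $\Lambda$ consists of a threshold $\rho$ and a finite set of nonempty \emph{forbidden} words of label--profile pairs. A window \emph{passes} if its trace has no forbidden factor. We write $\len(\Lambda)$ for the supremum of the lengths of passing windows.
\end{definition}

A local test can compare places and test them for zero, so a VASS cannot perform it directly. The next proposition relies on the fact that the test applies only inside the window, and that only the length of the window matters.

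\begin{proposition}\label{prop:window}
Given a local test $\Lambda$ on $V_j$, one can decide whether $\len(\Lambda)$ is finite and, if it is, compute an upper bound on it.
\end{proposition}
\begin{IEEEproof}
For $S\subseteq\Phi$ and $K\ge1$, an \emph{$(S,K)$-window} is a passing window of length $K$ in which $f(\bM_i)\ge K$ for all $f\in S$ and all positions $i$. Any $K'$ consecutive positions of it, with $1\le K'\le K$, form an $(S,K')$-window. Let $\lambda_S$ be the supremum of the $K$ for which an $(S,K)$-window exists. Then $\lambda_S\le\lambda_\emptyset=\len(\Lambda)$.

We treat the sets $S$ in order of decreasing size. For each one we either bound $\lambda_S$, or show that $\lambda_S=\infty$ and stop. If $S$ contains a form and its negative, then $\lambda_S=0$. Otherwise, use the bounds already found to choose $B\ge\rho$ with $B>\lambda_{S\cup\{f\}}$ for all $f\notin S$. Put $B'=B(D+1)$, and call $f\in\Phi$ \emph{small} if neither $f$ nor $-f$ belongs to $S$.

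\emph{Claim.} In an $(S,K)$-window with $K>B$, every small form lies in $(-B',B')$ at each of the first $K-B$ positions.

Suppose not. After negating the form if necessary, some small $f$ is at least $B'$ at such a position. Then $f\ge B$ at the $B$ consecutive positions that start there. They form an $(S\cup\{f\},B)$-window, contrary to the choice of $B$. This proves the claim.

Construct a VASS $\cA_S$ as follows.
\begin{itemize}
\item It simulates $V_j$ in synchrony with the VASS for $\cO$, without emitting the labels. It keeps one register for each small form and each form in $S$.
\item Just after some firing, it declares the current position to be the first position of the window. It guesses the values of the small forms in $(-B',B')$, and from then on the registers no longer follow the simulation.
\item Inside the window it updates the values of the small forms in its control state, and blocks if one leaves $(-B',B')$. It forms a \emph{presumed profile} by clipping these values, and assigning $\rho$ to the forms in $S$ and $-\rho$ to their negatives. It checks in its control state that the presumed trace has no forbidden factor, and emits one $\mathtt0$ per position.
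\item The window ends when the simulation of $V_j$ ends. In the final phase the guessed values are checked against their registers, and $\mathtt1^a$ is emitted for any $a$ not exceeding any register of $S$. For $S=\emptyset$ the number $a$ is arbitrary.
\end{itemize}

Take an $(S,K)$-window with $K>B$, and cut it after its first $K-B$ positions. The presumed profiles are the true ones, because $K>\rho$. By the claim, $\cA_S$ accepts $\mathtt0^{K-B}\mathtt1^K$. Hence
\[
\lambda_S\le B+\diag(\cA_S).
\]

Conversely, suppose that $\diag(\cA_S)=\infty$, and let $K\ge\rho$. Take an accepting run that emits each letter at least $K(D+1)$ times. Every form in $S$ is at least $K(D+1)$ at the first position of its window, and so at least $K$ at the first $K$ positions. At those positions the presumed profiles are again the true ones, and we obtain an $(S,K)$-window. Thus $\lambda_S=\infty$. Computing $\diag(\cA_S)$ therefore completes the step.
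\end{IEEEproof}

\section{Verification of Detectability}\label{sec:main}

\subsection{Periodically Strong Detectability}

We bound the quantities in \eqref{eq:chain} from right to left. Let $\Lambda_{k+1}$ be the condition that a window of $V_{k+1}$ is separated. For $j\le k$ and $L\ge1$, let $\Lambda_{j,L}$ be the condition that a window of $V_j$ is separated and satisfies
\begin{equation}\label{eq:test}
|\hC(X_{i-L},\,e_{i-L+1}\cdots e_i)|>k
\end{equation}
whenever $i-L$ and $i$ are both positions of the window.

\begin{lemma}\label{lem:tests}
These conditions are computable local tests, and $\len(\Lambda_{k+1})=h_{k+1}$. If $j\le k$ and $h_{j+1}\le L$, then
\[
h_j\le\len(\Lambda_{j,L})\le h_j+L .
\]
\end{lemma}
\begin{IEEEproof}
Separation can be read off any profile. A separated window of $V_{k+1}$ exhibits $k+1$ distinct markings at each position, so it is ambiguous. This proves the statements on $\Lambda_{k+1}$.

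For \eqref{eq:test}, take $\rho=2L\hat W+1$. Whether a sequence $\tau$ of $L$ transitions of $\hat G$ is enabled at $M^a$ depends only on the entries of $M^a$ clipped at $L\hat W$. Two such sequences $\tau,\tau'$, fired from $M^a$ and $M^{a'}$, reach the same marking exactly when
\[
M^a-M^{a'}=\Delta(\tau')-\Delta(\tau).
\]
The right side has norm less than $\rho$. Hence \eqref{eq:test} can be evaluated from the profile of $\bM_{i-L}$ and the next $L$ labels, and it is expressed by forbidden words of length $L+1$. Profiles that belong to no marking may be treated arbitrarily.

By Lemma~\ref{lem:local} and Proposition~\ref{prop:elim}, every separated ambiguous window passes $\Lambda_{j,L}$. This gives the first inequality. The set in \eqref{eq:test} is always contained in $\cC(w_i)$. So removing the first $L$ positions of a passing window of length greater than $L$ leaves a separated ambiguous window, which gives the second inequality.
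\end{IEEEproof}

\begin{algorithm}
\caption{Periodically strong $k$-detectability}\label{alg:main}
\begin{algorithmic}[1]
\Require An LPN system $G$ and $k\ge1$.
\Ensure A period, or \textsc{no} if there is none.
\State If a divergent trajectory has an ambiguous label, return \textsc{no}.
\State Compute the silent drift $b$. If $b=\infty$, return \textsc{no}.
\State Construct $\hat G$.
\State If $\len(\Lambda_{k+1})=\infty$, return \textsc{no}. Otherwise let $L\ge1$ be an upper bound on it.
\For{$j=k,k-1,\dots,1$}
\State If $\len(\Lambda_{j,L})=\infty$, return \textsc{no}. Otherwise replace $L$ by a positive upper bound on it.
\EndFor
\State Return $L+2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
For every LPN system $G$ and every $k\ge1$, Algorithm~\ref{alg:main} terminates. It returns a number if and only if $G$ is periodically strongly $k$-detectable, and that number is a period.
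\end{theorem}
\begin{IEEEproof}
For Step 1, synchronize the VASS for the labels of divergent trajectories with $k+1$ copies of $G$. For each pair of copies, guess a place and use a register to check that their final markings differ there. The resulting VASS has an accepting run exactly when the condition of Step 1 holds, and this is decidable by Proposition~\ref{prop:LS}. The other steps are effective by Section~\ref{sec:ver} and Lemma~\ref{lem:tests}.

By Lemma~\ref{lem:tests} and downward induction, $h_j\le L$ holds once order $j$ has been processed. If a number is returned, then $\amb(G)=h_1\le L$, and $L+2$ is a period by Lemma~\ref{lem:amb}.

If \textsc{no} is returned in Step 1, it is correct by Lemma~\ref{lem:amb}. If it is returned in Step 2, then $\amb(G)=\infty$ by Lemma~\ref{lem:drift}. If it is returned later, then some $h_j$ is infinite by Lemma~\ref{lem:tests}, so $\amb(G)=\infty$ by \eqref{eq:chain}. In both cases Lemma~\ref{lem:amb} shows that there is no period.
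\end{IEEEproof}

\subsection{Computational Complexity Analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c'$ such that, on an LPN system with $m$ places and size $n$, the running time of Algorithm~\ref{alg:main} and the period it returns are at most $F_{c'k^2m}(n)$. Hence the problem belongs to \textsc{Ackermann}, even when $k$ is part of the input.
\end{theorem}
\begin{IEEEproof}
Every VASS used has dimension at most some $d=O(k^2m)$. In particular, $\cA_S$ needs at most $jm+3m+2j(j+1)m$ counters, where $j\le k+1$. The computed bounds enlarge the control states and the transitions, but never the dimension.

Divide the computation into stages. A stage is one evaluation of $g$ in Lemma~\ref{lem:short}, or the construction of $\hat G$ or of a local test, or the construction of one VASS followed by the analysis of its downward closure. There are $m+1$ evaluations of $g$, at most $(k+1)2^{(k+1)(k+2)m}$ systems $\cA_S$, and $O(k)$ other stages. So there are at most $2^e$ stages for some $e=O(k^2m)$.

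Write all numbers in unary. Let $s\ge n+k$ bound the time spent and the size of the data before a stage. The net, test or VASS built in that stage is obtained in time elementary in $s$, for one fixed elementary function. Each fixed elementary function is dominated by some $F_a$. By Proposition~\ref{prop:LS} and \eqref{eq:comp}, the corresponding bound after the stage is $F_{a}(s)$, for some $a=cd+O(1)$ common to all stages.

By \eqref{eq:comp}, composing $F_a$ with itself $2^e$ times gives at most $F_{a+e}$. The total is therefore at most $F_{a+e}(n+k)\le F_{c'k^2m}(n)$ for a suitable $c'$.
\end{IEEEproof}

We now show that this growth cannot be avoided, even under the assumptions of \cite{LTSG}.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$. Periodically strong $k$-detectability is \textsc{Ackermann}-hard for LPN systems that are bounded, are deadlock-free, have no unobservable transitions, and satisfy $|\cC(w)|\le k+1$ for all $w$. For every $a\ge3$ it is $\mathbf{F}_a$-hard for such systems with $O(a)$ places.
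\end{theorem}

In the reduction the observation describes a succession of runs of a VASS. Each run is checked by fresh explanations, called shadows, which are discarded afterwards. One lasting explanation, the leader, pays for whatever each run leaves in its counters. Its budget is finite, so ambiguity can continue indefinitely only if some run leaves nothing.

\begin{IEEEproof}
Let $\cA$ be a VASS with state set $Q$, dimension $d$ and size $s$, and put $r=cd+1$. We construct in polynomial time a system $G$ that is periodically strongly $k$-detectable if and only if $\cA$ has no accepting run. The system has counter places, and control places that together hold exactly one token.

\emph{Preparation.} Define programs $\Pi_i$ on counters $z,z',z_1,\dots,z_i$, in the style of \cite{MM}. A loop is repeated any number of times, and a decrement of an empty counter blocks. The program $\Pi_0$ increments $z$. The program $\Pi_{i+1}$ is the following.
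\begin{enumerate}
\item Loop: decrement $z$, and increment $z'$ and $z_{i+1}$.
\item Loop: decrement $z'$ and increment $z$.
\item Increment $z_{i+1}$.
\item Loop: decrement $z_{i+1}$ and execute $\Pi_i$.
\end{enumerate}
The program $\Pi_i$ has $O(i+1)$ control locations. By induction it has no infinite execution from any counter values: each loop lowers one counter, and $\Pi_i$ does not touch $z_{i+1}$. Also by induction, if $\Pi_i$ starts with only $z$ nonzero and every loop is run to exhaustion, it replaces $z$ by $F_i(z)$ and leaves its other counters empty.

The system $G$ starts with $z=s$ and all other counters empty, and executes $\Pi_r$. It then runs a loop that decrements $z$ and increments new counters $f,y_1,\dots,y_d$. Every transition of this preparation has a private label. When the preparation ends, $f=y_1=\dots=y_d=Z$ for some $Z$, and $Z=F_r(s)$ is possible. By K\"onig's lemma the preparation has finitely many executions, so always $Z\le Z^*$ for some finite $Z^*$.

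\emph{Rounds.} Add two more vectors $u,x$ of $d$ counters each, and control places $q^0,\dots,q^k$ for every $q\in Q$. The preparation ends by moving the control token to $q_{out}^0$. Add the following transitions, in which $\theta=(q,\delta,\bar q)$ ranges over the transitions of $\cA$ and is also used as a label.
\begin{center}
\begin{tabular}{c|l|l}
label & control & counters\\\hline
$\#$ & $q_{out}^0\to q_{in}^i$, $0\le i\le k$ & unchanged\\
$\theta$ & $q^0\to\bar q^{\,0}$ & $u+\delta$, $y-\delta$\\
$\theta$ & $q^i\to\bar q^{\,i}$, $1\le i\le k$ & $x+\delta$, $f-1$
\end{tabular}
\end{center}
A marking has \emph{type} $i$ if its control token is in some $q^i$, and markings of the preparation have type $0$. A marking of type $0$ is a \emph{leader}, and the others are \emph{shadows}. Finally, add a self-loop labeled $\iota_0$ on every control place of type $0$, and a self-loop labeled $\iota_1$ on every other control place.

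The system is deadlock-free and has no unobservable transitions. It is bounded, because after the preparation $u+y=(Z,\dots,Z)$, $f\le Z$ and $\|x\|\le sZ$. After the preparation every leader has $x=0$ and $f=Z$.

\emph{Estimates.} For each label, a marking has at most one successor of each type. Only $\#$ changes the type, and only leaders can generate $\#$. By induction, every estimate contains at most one marking of each type. So $|\cC(w)|\le k+1$, and $w$ is ambiguous exactly when all types occur.

Let $w$ be ambiguous. Then $w$ contains $\#$, and we write $w=w'\#\xi$ with no $\#$ in $\xi$. The shadows in $\cC(w)$ were created by this last $\#$, with $x=0$ and $f=Z$. Both the leader and the shadows have generated $\xi$, so $\xi$ consists of transitions of $\cA$. The counters of a shadow then show that
\begin{equation}\label{eq:round}
\xi\text{ is a run of $\cA$ from $(q_{in},0)$, and }|\xi|\le Z^*.
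\end{equation}

(If) Suppose that $\cA$ has no accepting run, and consider a stretch. By \eqref{eq:round}, at most $Z^*$ consecutive positions of it carry letters other than $\#$. The word between two successive letters $\#$ of the stretch is a run of $\cA$ from $(q_{in},0)$, again by \eqref{eq:round}. This run ends in $q_{out}$, since the leader can generate $\#$ next. Its effect is therefore nonnegative, and it is nonzero because the run is not accepting.

So from one $\#$ of the stretch to the next, the sum of the leader's counters $u$ grows by at least $1$. This sum always lies in $[0,dZ^*]$, and hence the stretch contains at most $dZ^*+1$ letters $\#$. It follows that
\[
\amb(G)\le(dZ^*+2)(Z^*+1).
\]
There are no divergent trajectories, so $G$ has a period by Lemma~\ref{lem:amb}.

(Only if) Suppose that $\cA$ has an accepting run. By Proposition~\ref{prop:LS} it has one, $\xi$, of length at most $H=F_{cd}(s)$. The length of $\xi$ and all its counter values are at most
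\[
sH\le H^2\le F_2(H)\le F_r(s).
\]
Let the preparation end with $Z=F_r(s)$. The leader can generate $\#\xi$ and return to the same marking, so it can do so forever. Each $\#$ creates $k$ shadows, and all of them can generate the following $\xi$. Every observation from the first $\#$ on is ambiguous, so $\amb(G)=\infty$.

\emph{Number of places.} Number the control places $0,\dots,\nu$ and replace them by two places, representing control place $i$ by $(i,\nu-i)$. A move from $i$ to $i'$ consumes $(i,\nu-i)$ and produces $(i',\nu-i')$. The two places always hold $\nu$ tokens in total, so the labeled reachability graph is unchanged up to isomorphism. Now $G$ has $r+3d+5=O(d)$ places, and both statements follow from Proposition~\ref{prop:hard}.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{corollary}
For every fixed $k\ge1$, periodically strong $k$-detectability is \textsc{Ackermann}-complete, both for arbitrary LPN systems and for bounded, deadlock-free LPN systems with an acyclic unobservable subnet.
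\end{corollary}

In particular, no algorithm for bounded nets attains the exponential worst-case cost stated in \cite[Sec.~IV-D]{LTSG}, whatever representation of the state space it uses. The bound on the period in Theorem~\ref{thm:upper} is also of the right kind.

\begin{example}
In the construction above, let $\cA$ have dimension $1$ and consist of a loop $\theta$ of effect zero on $q_{in}$ and an isolated state $q_{out}$. Let $r\ge1$ be arbitrary. The (If) part does not use the value of $r$, so we obtain a bounded, periodically strongly $k$-detectable system with $r+8$ places and size polynomial in $r$. After a preparation with $Z=F_r(s)$, the word $\#\theta^Z$ gives a stretch of length $Z+1$. Hence every period exceeds $F_r(s)$. \hfill$\diamond$
\end{example}

\subsection{Periods That Depend on the Trajectory}

Definition~\ref{def:psd} requires one period for all trajectories. Call a system \emph{trajectorywise periodically $k$-detectable} if it satisfies that definition with $K$ allowed to depend on $\sigma$.

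\begin{theorem}\label{thm:undec}
For every fixed $k\ge2$, trajectorywise periodic $k$-detectability is undecidable for possibly unbounded LPN systems, even if they are deadlock-free and have no unobservable transitions.
\end{theorem}
\begin{IEEEproof}
Take a deterministic two-counter machine with initial location $q_0$ and halting location $q_h\neq q_0$. It is undecidable whether it halts when started with both counters at zero \cite{Min}. We construct a system that has the property if and only if the machine does not halt.

The \emph{leader} has one control token and counters $y,z,u_1,u_2$, initially empty. It starts in a new location $q_s$ and has the following edges, each with a private label. Some edges are called resets. They are ordinary transitions, and the name refers to their effect on the estimate.
\begin{itemize}
\item A loop on $q_s$ increments $y$, and an edge without effect leads from $q_s$ to $q_h$.
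\item An increment of counter $i$ becomes an edge that takes two tokens from $y$ and adds one to each of $z$ and $u_i$.
\item The decrementing branch of a test of counter $i$ becomes an edge that moves a token from $u_i$ to $z$.
\item The zero branch of that test becomes an edge, called an \emph{$i$-reset}, that moves a token from $y$ to $z$.
\item Three loops on $q_h$ move a token from $z$, $u_1$ or $u_2$ to $y$.
\item Two edges without effect lead from $q_h$ through a new location to $q_0$. The first is a $1$-reset and the second is a $2$-reset.
\end{itemize}
Once $q_s$ has been left, $y+z+u_1+u_2$ has a constant value $Z$.

Add an initially empty counter $x$ and control places $p_1,\dots,p_k$ for \emph{shadows}. The shadow $p_1$ \emph{watches} counter $1$, and the others watch counter $2$. Let $\theta$ be an edge, and let $p_l$ watch counter $i$. If $\theta$ is an $i$-reset, add a copy of $\theta$, with the same label, that sends the control token to $p_l$ instead of its usual target. Otherwise add a loop on $p_l$, with the label of $\theta$, that changes $x$ as $\theta$ changes $u_i$. Add self-loops labeled $\iota_0$ on the leader's locations and $\iota_1$ on $p_1,\dots,p_k$. The system is deadlock-free and has no unobservable transitions.

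An $i$-reset removes from the estimate the shadows that watch counter $i$, and creates new ones from the leader with $x=0$. By induction, an estimate contains at most one leader and at most one marking for each $p_l$. An observation is therefore ambiguous exactly when all $k+1$ of these are present. In that case the shadows watching counter $i$ share a value $x_i$ of $x$, namely the change in the leader's $u_i$ since the last $i$-reset. In particular $0\le x_i\le u_i$.

(If) Suppose that some trajectory has no period. Its label is infinite, so it contains arbitrarily long stretches. It must leave $q_s$, and this fixes $Z$. There are then finitely many possibilities for the leader's marking together with $x_1,x_2$, and one of them repeats within a stretch. Neither $\iota_0$ nor $\iota_1$ can end an ambiguous word, so the letters in between form a nonempty closed walk of edges.

Along this walk $u_i-x_i$ changes only at $i$-resets, where it grows by the previous value of $x_i$. As the walk is closed, every $i$-reset on it occurs with $x_i=0$. The walk cannot consist only of edges that simulate instructions, which increase $z$. Nor can it consist only of loops on $q_h$, which increase $y$. So it passes from $q_h$ to $q_0$, arriving with $x_1=x_2=0$. Read cyclically, it then returns to $q_h$ through edges that simulate instructions. On this part $x_1,x_2$ follow the increments and decrements and remain nonnegative, and zero branches are taken only at zero. Hence the machine halts.

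(Only if) Suppose that the machine halts after $t$ steps, and let the leader leave $q_s$ with $Z=2t$. It can move from $q_h$ to $q_0$, follow the halting computation with $u_i$ equal to counter $i$, and return all tokens to $y$. It can repeat this forever. From its first arrival at $q_0$ on, all shadows are present with $x_i=u_i$. Every later observation is ambiguous, so this trajectory has no period.
\end{IEEEproof}

In words, for $k\ge2$ the uniformity of the period is essential to Theorem~\ref{thm:correct}. The reduction needs two shadows that are renewed independently, and so it does not cover $k=1$.

\section{Conclusion}\label{sec:con}

Periodically strong detectability of labeled Petri nets is Ackermann-complete, and so is its relaxation to any fixed number of candidate markings. Boundedness, deadlock freedom and acyclicity of the unobservable subnet are not needed for the algorithm, and assuming them does not lower the complexity class. For a fixed number of places and fixed $k$ the algorithm is primitive recursive.

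Two questions are not settled here. The first is the exact level of the fast-growing hierarchy for $m$ places, which we determine only up to a constant factor for fixed $k$. The second is whether trajectorywise periodic detectability is decidable for $k=1$.

\begin{thebibliography}{99}

\bibitem{SLY} S.~Shu, F.~Lin, and H.~Ying, ``Detectability of discrete event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~12, pp.~2356--2359, 2007.

\bibitem{HS} C.~N. Hadjicostis and C.~Seatzu, ``K-detectability in discrete event systems,'' in \emph{Proc. 55th IEEE Conf. Decision and Control}, 2016.

\bibitem{SL} S.~Shu and F.~Lin, ``Generalized detectability for discrete event systems,'' \emph{Syst. Control Lett.}, vol.~60, no.~5, pp.~310--317, 2011.

\bibitem{Mas} T.~Masopust, ``Complexity of deciding detectability in discrete event systems,'' \emph{Automatica}, vol.~93, pp.~257--261, 2018.

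\bibitem{Zha} K.~Zhang, ``New methods for verifying strong periodic detectability and strong periodic D-detectability of discrete-event systems,'' arXiv:2109.08854, 2021.

\bibitem{GS} A.~Giua and C.~Seatzu, ``Observability of place/transition nets,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~9, pp.~1424--1437, 2002.

\bibitem{MY} T.~Masopust and X.~Yin, ``Deciding detectability for labeled Petri nets,'' \emph{Automatica}, vol.~104, 2019. arXiv:1802.02087.

\bibitem{ZG} K.~Zhang and A.~Giua, ``On detectability of labeled Petri nets and finite automata,'' \emph{Discrete Event Dyn. Syst.}, vol.~30, 2020. arXiv:1802.07551.

\bibitem{TLG} Y.~Tong, H.~Lan, and J.~Guo, ``Verification of detectability in labeled Petri nets,'' in \emph{Proc. American Control Conf.}, 2019.

\bibitem{LTSG} H.~Lan, Y.~Tong, C.~Seatzu, and J.~Guo, ``Verification of detectability in Petri nets using verifier nets,'' arXiv:1903.09298, 2019.

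\bibitem{CGLS} M.~P. Cabasino, A.~Giua, S.~Lafortune, and C.~Seatzu, ``A new approach for diagnosability analysis of Petri nets using verifier nets,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~12, pp.~3104--3117, 2012.

\bibitem{LTGS} H.~Lan, Y.~Tong, J.~Guo, and C.~Seatzu, ``Verification of detectability using Petri nets and detector,'' arXiv:1908.09604, 2019.

\bibitem{MM} E.~W. Mayr and A.~R. Meyer, ``The complexity of the finite containment problem for Petri nets,'' \emph{J. ACM}, vol.~28, no.~3, pp.~561--576, 1981.

\bibitem{Rac} C.~Rackoff, ``The covering and boundedness problems for vector addition systems,'' \emph{Theor. Comput. Sci.}, vol.~6, pp.~223--231, 1978.

\bibitem{LS} J.~Leroux and S.~Schmitz, ``Reachability in vector addition systems is primitive-recursive in fixed dimension,'' in \emph{Proc. LICS}, 2019. arXiv:1903.08575.

\bibitem{CO} W.~Czerwi\'nski and \L.~Orlikowski, ``Reachability in vector addition systems is Ackermann-complete,'' in \emph{Proc. FOCS}, 2021.

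\bibitem{Ler} J.~Leroux, ``The reachability problem for Petri nets is not primitive recursive,'' in \emph{Proc. FOCS}, 2021.

\bibitem{DFS} C.~Dufourd, A.~Finkel, and Ph.~Schnoebelen, ``Reset nets between decidability and undecidability,'' in \emph{Proc. ICALP}, 1998.

\bibitem{May} R.~Mayr, ``Undecidable problems in unreliable computations,'' \emph{Theor. Comput. Sci.}, vol.~297, pp.~337--354, 2003.

\bibitem{Sch} Ph.~Schnoebelen, ``Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets,'' in \emph{Proc. MFCS}, 2010.

\bibitem{Schmitz} S.~Schmitz, ``Complexity hierarchies beyond Elementary,'' \emph{ACM Trans. Comput. Theory}, vol.~8, no.~1, 2016.

\bibitem{HMW} P.~Habermehl, R.~Meyer, and H.~Wimmel, ``The downward-closure of Petri net languages,'' in \emph{Proc. ICALP}, 2010.

\bibitem{Min} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

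\end{thebibliography}

\end{document}
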